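# Bregman proximal methods via tangent planes: a short proof of the convex conjugate bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutman and Peña showed that the Bregman proximal subgradient, gradient, and accelerated gradient methods satisfy a common bound involving convex conjugates. We give a short proof of their three main theorems, and of the exact identity behind them, under the original assumptions. A proximal step makes a certain combination of tangent planes constant, and the results follow by adding these combinations and evaluating at the origin. We also give a direct proof of their adaptive $\mathcal O(1/k^\gamma)$ rate, with the original constant for $\gamma\ge1$. For $\gamma<1$ we show that this constant is false in general, and we prove two corrected statements.

## 1 Introduction

We are concerned with the composite problem

$$\min_{x\in\mathbb E}\ \phi(x),\qquad \phi:=f+\Psi, \tag{1}$$

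where $f,\Psi:\mathbb E\to\mathbb R\cup\{\infty\}$ are closed and convex and $\mathbb E$ is a real vector space of finite dimension. A convex reference function $h$ defines the distance $D_h(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. Given $g\in\mathbb E^*$ and a step size $t>0$, a *Bregman proximal step* moves from $x$ to

$$\arg\min_{z\in\mathbb E}\{t(\langle g,z\rangle+\Psi(z))+D_h(z,x)\}. \tag{2}$$

This step underlies mirror descent [3, 13], gradient methods for relatively smooth functions [2, 11, 16], and their accelerated variants [1, 10, 17].

Gutman and Peña [8] analyzed all three families through the convex conjugate. Their main results, [8, Theorems 1, 2 and 3], require no smoothness or Lipschitz constants and are instances of a single identity, [8, Lemma 1]. They prove that identity by induction, using Fenchel equalities and the three-point property of Chen and Teboulle [5]. They then compute the conjugate of the scaled distance separately, apply Jensen's inequality to $f^*$ and $\Psi^*$, and bound the conjugate of the sum.

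### 1.1 Main contribution: a proof by tangent planes

Our proof uses only the definition $G^*(u):=\sup_x\{\langle u,x\rangle-G(x)\}$, in the following form. If $\ell$ is an affine function with slope $u$, then

$$-G^*(u)=\ell(0)+\inf\,(G-\ell). \tag{3}$$

Call $\ell$ a *tangent* of $G$ if $\ell\le G$ with equality somewhere. In that case the infimum in (3) is zero.

The optimality condition for (2) says that a combination of tangents of $f$, $\Psi$, and $h$ has slope zero, so that combination is constant. Its value at the new iterate gives the primal side of the identity. By (3), its value at the origin gives the dual side. The argument needs no induction, three-point property, or convexity of conjugates, and it identifies the slack in each inequality.

Several ingredients have a history.

- The standard analysis [5, 10, 16, 17] telescopes $D_h(x,z_i)-D_h(x,z_{i+1})$ at a comparison point $x$ and yields the primal bound (7) below. This difference is a difference of two tangents of $h$, so our cancellation is the same one. We keep it as an identity between affine functions on all of $\mathbb E$. This lets us evaluate it at the origin, which may lie outside every domain.
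- Conjugate potentials go back to [13]. Averaged affine minorants are the basis of accuracy certificates and duality gap techniques [6, 12]; see [4, 7, 15] for recent uses.
- The closest argument we know is that of Zhao [18, Lemmas 4.9 and 4.10] for a Euclidean bundle method. It adds Fenchel equalities and telescopes squared norms, then computes the conjugate of the distance and applies Jensen's inequality.

We also treat the adaptive rate [8, Theorem 4]. The original proof compares each step with the root of an auxiliary equation and invokes a lemma of [10]. We instead bound the increments of a power of the accumulated step size, a device familiar from Nesterov's work [14].

### 1.2 Technical assumptions

We work in the setting of [8], writing $t$ for the quantity denoted there by $1/L$.

**Assumption 1.** The function $h$ is convex and differentiable on $\operatorname{ri}(\operatorname{dom}h)$, and $\operatorname{dom}\Psi\subseteq\overline{\operatorname{dom}h}$. The set $Q:=\operatorname{ri}(\operatorname{dom}h)\cap\operatorname{dom}\Psi$ is nonempty and contained in $\operatorname{ri}(\operatorname{dom}f)$.

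A step size $t$ is *admissible* for $g$ at $x$ if (2) has a unique solution $z$, this solution lies in $Q$, and
$$t(g+g^\Psi)+\nabla h(z)-\nabla h(x)=0\quad\text{for some } g^\Psi\in\partial\Psi(z).$$
As in [8], the algorithms take only admissible steps. The *sufficient admissibility condition* says that $t$ is admissible whenever the objective in (2) is bounded below. It is not needed before Theorem 4.

### 1.3 Organization of the paper

Section 1.4 contains the whole argument for the conjugate bounds. Sections 2, 3, and 4 specialize it to the three methods, with theorems numbered as in [8]. Section 5 settles the adaptive rate for exponents below one and is not used elsewhere.

### 1.4 A key lemma

Let $y_i,z_i\in Q$, $g_i\in\partial f(y_i)$, $g_i^\Psi\in\partial\Psi(z_{i+1})$, and $t_i\ge0$ satisfy

$$t_i(g_i+g_i^\Psi)+\nabla h(z_{i+1})-\nabla h(z_i)=0,\qquad i=0,1,\dots \tag{4}$$

Suppose $T_k:=\sum_{i=0}^kt_i>0$, and put

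$$m_i:=t_i\big(f(y_i)+\langle g_i,z_{i+1}-y_i\rangle+\Psi(z_{i+1})\big)+D_h(z_{i+1},z_i),$$

$$v_k:=\frac1{T_k}\sum_{i=0}^kt_ig_i,\quad w_k:=\frac1{T_k}\sum_{i=0}^kt_ig_i^\Psi,\quad u_k:=v_k+w_k,\quad d_k:=\frac{D_h(\cdot,z_0)}{T_k}.$$

**Lemma 1.** *We have $u_k=(\nabla h(z_0)-\nabla h(z_{k+1}))/T_k$ and*

$$\begin{aligned}
\frac1{T_k}\sum_{i=0}^km_i&=-\frac1{T_k}\sum_{i=0}^kt_i\big(f^*(g_i)+\Psi^*(g_i^\Psi)\big)-d_k^*(-u_k)\\
&\le-f^*(v_k)-\Psi^*(w_k)-d_k^*(-u_k)\\
&\le-\phi^*(u_k)-d_k^*(-u_k).
\end{aligned}\tag{5}$$

*Proof.* Let $F_i$, $P_i$, $H_i$ be the tangents of $f$ at $y_i$, of $\Psi$ at $z_{i+1}$, and of $h$ at $z_i$, with slopes $g_i$, $g_i^\Psi$, $\nabla h(z_i)$. By (4), the affine function $t_i(F_i+P_i)+H_{i+1}-H_i$ is constant. Its value at $z_{i+1}$ is $m_i$. Summing over $i$ and dividing by $T_k$ gives

$$\bar F+\bar P+\bar H\equiv\frac1{T_k}\sum_{i=0}^km_i, \tag{6}$$

where $\bar F,\bar P$ are the $t_i$-weighted averages of the $F_i,P_i$, and $\bar H:=(H_{k+1}-H_0)/T_k$.

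Here $\bar F\le f$ and $\bar P\le\Psi$ have slopes $v_k$ and $w_k$. Thus $\bar H$ has slope $-u_k$, which is the first claim. Moreover $\bar H$ is a tangent of $d_k=(h-H_0)/T_k$.

Now evaluate (6) at the origin. By (3), the three right-hand sides in (5) exceed the left-hand side by

$$0,\qquad \inf(f-\bar F)+\inf(\Psi-\bar P),\qquad \inf\big((f-\bar F)+(\Psi-\bar P)\big),$$

respectively. These numbers are in nondecreasing order. $\square$

Evaluating (6) at an arbitrary $x$ instead gives the primal bound

$$\frac1{T_k}\sum_{i=0}^km_i\le\phi(x)+\frac{D_h(x,z_0)}{T_k}. \tag{7}$$

Applying (3) to $\bar F\le f$ and $\bar P+\bar H\le\Psi+d_k$ bounds the same quantity by $-f^*(v_k)-(\Psi+d_k)^*(-v_k)$. This is the form used in the later paper [9].

## 2 Bregman proximal subgradient

**Algorithm 1.** Start from $x_0\in Q$. For $k=0,1,\dots$, choose $g_k\in\partial f(x_k)$ and an admissible $t_k$, and let $x_{k+1}$ solve (2) with $(t,g,x)=(t_k,g_k,x_k)$.

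**Theorem 1.** *Let $u_k=(\nabla h(x_0)-\nabla h(x_{k+1}))/T_k$ and $d_k=D_h(\cdot,x_0)/T_k$. For every $k\ge0$, Algorithm 1 satisfies*

$$\frac1{T_k}\sum_{i=0}^k\Big[t_i\big(f(x_i)+\langle g_i,x_{i+1}-x_i\rangle+\Psi(x_{i+1})\big)+D_h(x_{i+1},x_i)\Big]\le-\phi^*(u_k)-d_k^*(-u_k).$$

*Proof.* Take $y_i=z_i=x_i$ in Lemma 1. $\square$

The boundedness conditions in [8, 16] serve to guarantee $m_i\ge t_i\phi(x_i)-M^2t_i^2/2$ for a constant $M$. Whenever this holds, (7) gives, for all $x\in\operatorname{dom}\phi$,

$$\min_{i\le k}\phi(x_i)-\phi(x)\le\frac{D_h(x,x_0)+M^2\sum_{i=0}^kt_i^2/2}{T_k}.$$

## 3 Bregman proximal gradient

From now on $f$ is differentiable on $\operatorname{ri}(\operatorname{dom}f)$. Then $g_i=\nabla f(y_i)$ and

$$m_i=t_i\big(\phi(z_{i+1})-D_f(z_{i+1},y_i)\big)+D_h(z_{i+1},z_i). \tag{8}$$

**Algorithm 2.** Run Algorithm 1 with $g_k=\nabla f(x_k)$.

**Theorem 2.** *With $u_k,d_k$ as in Theorem 1, Algorithm 2 satisfies, for every $k\ge0$,*

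$$\frac1{T_k}\sum_{i=0}^k\Big[t_i\big(\phi(x_{i+1})-D_f(x_{i+1},x_i)\big)+D_h(x_{i+1},x_i)\Big]\le-\phi^*(u_k)-d_k^*(-u_k).$$

*Proof.* Substitute (8) in Theorem 1. $\square$

**Corollary 1.** *If $t_iD_f(x_{i+1},x_i)\le D_h(x_{i+1},x_i)$ for $i\le k$, then $\phi(x_{k+1})-\phi(x)\le D_h(x,x_0)/T_k$ for all $x\in\operatorname{dom}\phi$.*

*Proof.* The hypothesis gives $t_i\phi(x_{i+1})\le m_i$. Comparing $x_{i+1}$ with $x_i$ in (2) gives $m_i\le t_i\phi(x_i)$. So the values $\phi(x_i)$ are nonincreasing and $T_k\phi(x_{k+1})\le\sum_{i=0}^km_i$. Apply (7). $\square$

## 4 Accelerated Bregman proximal gradient

**Algorithm 3.** Start from $x_0=z_0\in Q$ and $T_{-1}=0$. For $k=0,1,\dots$, choose $t_k>0$ so that the proximal step below is admissible, and set

$$\begin{aligned}
T_k&:=T_{k-1}+t_k,\qquad \theta_k:=t_k/T_k,\\
y_k&:=(1-\theta_k)x_k+\theta_kz_k,\\
z_{k+1}&:=\arg\min_z\{t_k(\langle\nabla f(y_k),z\rangle+\Psi(z))+D_h(z,z_k)\},\\
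x_{k+1}&:=(1-\theta_k)x_k+\theta_kz_{k+1}.
\end{aligned}$$

This is [8, Algorithm 3] with $L_k=1/t_k$. Indeed, the rules $\theta_0=1$ and $\theta_kL_k=(1-\theta_k)\theta_{k-1}L_{k-1}$ used there amount to $\theta_kL_k=1/T_k$.

**Theorem 3.** *Let $u_k=(\nabla h(x_0)-\nabla h(z_{k+1}))/T_k$ and $d_k=D_h(\cdot,x_0)/T_k$. For every $k\ge0$, Algorithm 3 satisfies*

$$\frac1{T_k}\sum_{i=0}^k\Big[t_i\big(\phi(z_{i+1})-D_f(z_{i+1},y_i)\big)+D_h(z_{i+1},z_i)\Big]\le-\phi^*(u_k)-d_k^*(-u_k).$$

*Proof.* Substitute (8) in Lemma 1. $\square$

Call $t_k$ *acceptable* if it is admissible and

$$T_k\phi(x_{k+1})-T_{k-1}\phi(x_k)\le m_k. \tag{9}$$

This is the decrease condition [8, (15)] multiplied by $T_k$.

**Corollary 2.** *If $t_0,\dots,t_k$ are acceptable, then $\phi(x_{k+1})-\phi(x)\le D_h(x,x_0)/T_k$ for all $x\in\operatorname{dom}\phi$.*

*Proof.* Sum (9) and apply (7). $\square$

The adaptive rule of [8] takes the smallest possible $L_0$ and then the largest possible $\theta_k$. Both choices mean taking the largest acceptable $t_k$.

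Its analysis assumes [8, (19)], which is the following condition. There are $L,\gamma>0$ such that, for all $x,z,\tilde z\in Q$ and $\theta\in[0,1]$, the points $x^+:=(1-\theta)x+\theta z$ and $y:=(1-\theta)x+\theta\tilde z$ satisfy

$$D_f(x^+,y)-(1-\theta)D_f(x,y)\le\theta^\gamma LD_h(z,\tilde z). \tag{10}$$

**Theorem 4.** *Suppose that $\phi$ is bounded below and that (10) and the sufficient admissibility condition hold. Let $\beta:=\max\{\gamma,1\}$. If each of $t_0,\dots,t_k$ is the largest acceptable step, then*

$$\phi(x_{k+1})-\phi(x)\le\Big(\frac{\beta}{k+\beta}\Big)^\gamma LD_h(x,x_0)\quad\text{for all }x\in\operatorname{dom}\phi. \tag{11}$$

*Proof.* Consider a trial step $t$ at iteration $k$, with associated $T,\theta,y$. Let $F$ be the tangent of $f$ at $y$. Up to a constant, the proximal objective is $R:=t(F+\Psi)+D_h(\cdot,z_k)$.

Let $z\in Q$ and $x^+=(1-\theta)x_k+\theta z$. Since $f=F+D_f(\cdot,y)$ and $F+\Psi$ is convex,

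$$T\phi(x^+)-T_{k-1}\phi(x_k)\le t(F+\Psi)(z)+T\big[D_f(x^+,y)-(1-\theta)D_f(x_k,y)\big]. \tag{12}$$

Suppose $LT\theta^\gamma\le1$. By (10), the right-hand side of (12) is at most $R(z)$, so $R$ is bounded below on $Q$. It is then bounded below everywhere, because for $z\in\operatorname{dom}R$ we have $\frac{z+z_k}2\in Q$ and $R(z)\ge2R(\frac{z+z_k}2)-R(z_k)$. Thus $t$ is admissible, and taking $z$ to be the minimizer of $R$ gives (9).

The largest acceptable step therefore satisfies

$$LT_k\theta_k^\gamma\ge1, \tag{13}$$

since otherwise a slightly larger step would be acceptable. The same holds at every earlier iteration. With $S_i:=(LT_i)^{1/\gamma}$, this reads $S_i\theta_i\ge1$. Hence $S_0\ge1$, and for $1\le i\le k$ Bernoulli's inequality gives

$$S_{i-1}=S_i(1-\theta_i)^{1/\gamma}\le S_i(1-\theta_i/\beta)\le S_i-1/\beta.$$

So $S_k\ge1+k/\beta$, and Corollary 2 yields (11). $\square$

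For $\gamma\ge1$ this is exactly [8, Theorem 4].

## 5 Accelerated Bregman proximal gradient with exponent below one

In [8], the bound (11) is stated with $\beta=\gamma$ for every $\gamma>0$. Its proof relies on [10, Lemma 3], which needs $\gamma\ge1$. For example, with $\gamma=1/2$ it would bound the root of $1-\theta=\sqrt\theta$ by $1/3$, whereas that root is $0.38\ldots$

For $\gamma<1$, Theorem 4 is weaker than the stated bound by a factor of at most $\gamma^{-\gamma}<1.45$. We show that the stated bound holds under $(L,\gamma)$-smoothness [8, (25)], that is,

$$D_f(x^+,y)\le\theta^\gamma LD_h(z,\tilde z) \tag{14}$$

in the notation of (10). We then show that it can fail under (10) alone.

**Proposition 1.** *If $\gamma<1$ and (14) replaces (10) in Theorem 4, then (11) holds with $\beta=\gamma$.*

*Proof.* For $k\ge1$, a trial point can be written as $y=(1-\lambda)x_{k-1}+\lambda z_k$, where $\lambda:=1-(1-\theta)(1-\theta_{k-1})\ge\max\{\theta,\theta_{k-1}\}$. Convexity of $D_f(\cdot,y)$ and (14) give

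$$TD_f(y+\theta(z-z_k),y)\le\frac t\lambda D_f(y+\lambda(z-z_k),y)\le Lt\,\theta_{k-1}^{\gamma-1}D_h(z,z_k).$$

By the argument following (12), the step $t=\theta_{k-1}^{1-\gamma}/L$ is acceptable. Since (14) implies (10), we can use (13) to get $Lt_k\ge S_{k-1}^{\gamma-1}$. Therefore
$$S_k\ge S_{k-1}(1+1/S_{k-1})^{1/\gamma}\ge S_{k-1}+1/\gamma,$$
and we conclude as before. $\square$

**Proposition 2.** *For every $\gamma\in(0,1)$ there are an index $N$ and an instance that satisfies the hypotheses of Theorem 4 with $k=N$, but violates (11) with $\beta=\gamma$.*

In the construction, one coordinate $s$ makes Corollary 2 nearly tight, and one further coordinate $r_k$ limits the step at iteration $k$.

*Proof.* **Step 1: the target step sizes.** Let $A_0=1$ and $A_1=2$. For $k\ge2$, let $A_k>A_{k-1}$ solve $A_k(1-A_{k-1}/A_k)^\gamma=1$. With $p:=1/\gamma>1$ and $\vartheta_k:=A_k^{-p}$, we have for $k\ge2$

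$$A_k^p-A_{k-1}^p=\frac{1-(1-\vartheta_k)^p}{\vartheta_k}\le p-c\,\vartheta_k,$$

where $c>0$ depends only on $p$. Thus $A_k^p=O(k)$, so $\sum\vartheta_k=\infty$ and $A_k^p-pk\to-\infty$. Fix $N\ge2$ with

$$1/A_N>\big(\gamma/(N+\gamma)\big)^\gamma. \tag{15}$$

**Step 2: the instance.** We take $L>1$ close to $1$, and then $\eta>0$ small. The symbols $O$ and $o$ now refer to $\eta\to0$ with $L$ fixed. We write $X\approx Y$ if $\lim_{L\downarrow1}\limsup_{\eta\downarrow0}|X-Y|=0$.

For $2\le k\le N$, fix $1/A_k<\mu_k<\mu_k'<1/A_{k-1}$ independently of $L$, and put $\sigma_k:=L^2/A_{k-1}$. Using smooth cutoffs, choose functions $a_0,\dots,a_N$ on $\mathbb R$, independent of $\eta$ and each the square of a smooth function, such that:

- $a_0\equiv1$;
- $a_1\le1$, $a_1(s)=1$ for $s\le1$, and $a_1(2)=0$;
- for $k\ge2$, $a_k(s)\le(1-s/\sigma_k)^{\gamma-1}$ when $s<\sigma_k$, with equality when $s\le\mu_k$, and $a_k(s)=0$ when $s\ge\mu_k'$.

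Let $K$ be a Lipschitz constant for all the $a_k$ on $[0,2]$. Set $c_0=c_1\equiv1$ and $c_k(s):=1+Ks$ for $k\ge2$. Let $\Lambda$ be smooth and convex, with $\Lambda'(s)=0$ for $s\le1-\eta$ and $\Lambda'(s)=L$ for $s\ge1$. Put

$$\omega_k:=\eta^{4k-6},\quad\epsilon:=e^{-1/\eta},\quad\rho:=e^{-1/\epsilon},\quad\psi(r):=\epsilon(r\log r-r).$$

On $[\rho,1]$ the derivative $\psi'$ increases from $-1$ to $0$, so $D_\psi(r,r')\le|r-r'|$ there.

Write $s(x),r_0(x),\dots,r_N(x)$ for the coordinates of $x\in\mathbb R^{N+2}$. Let $\Psi$ be the indicator function of $Q:=[0,2]\times[\rho,1]^{N+1}$, and let $x_0:=(2,\rho,\dots,\rho)$. On a slightly larger closed box containing $Q$ in its interior, define

$$f:=s+\omega_{N+1}s^2+\sum_{k=0}^N\omega_ka_k(s)\psi(r_k)+\sum_{k=2}^N\frac{\omega_k}\eta(s-\sigma_k)_+^3,$$

$$h:=\Lambda(s)+\sqrt\eta\,s^2+\sum_{k=0}^N\omega_kc_k(s)\psi(r_k).$$

Set both functions to $\infty$ outside that box.

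On $(0,2]$ we have $|\psi|\le\epsilon$ and $(\psi')^2\le\epsilon\psi''$. If $b=q^2$ with $q$ smooth, it follows that
$$|2b'\psi'\xi_s\xi_r|\le2\sqrt\epsilon\,\big((q')^2\xi_s^2+b\psi''\xi_r^2\big).$$
So the Hessian form of $b(s)\psi(r)$ in direction $(\xi_s,\xi_r)$ equals $(1+O(\sqrt\epsilon))\,b\psi''\xi_r^2+O(\sqrt\epsilon)\,\xi_s^2$.

Since $\sqrt\epsilon$ is smaller than every power of $\eta$, the function $f$ is convex even without its cubic terms, and $h$ is strictly convex. On $Q$,

$$\begin{aligned}
\nabla^2f[\xi,\xi]&\le O(\eta)\,\xi_s^2+L^{1/3}\sum_k\omega_ka_k(s)\psi''(r_k)\xi_k^2,\\
\nabla^2h[\xi,\xi]&\ge\sqrt\eta\,\xi_s^2+L^{-1/3}\sum_k\omega_kc_k(s)\psi''(r_k)\xi_k^2.
\end{aligned}$$

Assumption 1 holds. As $Q$ is compact, $\phi$ is bounded below and every step is admissible.

**Step 3: condition (10).** Let $\xi:=z-\tilde z$, $z^\tau:=\tilde z+\tau\xi$, and $y^\tau:=(1-\theta)x+\theta z^\tau$. Since $\psi''(r)=\epsilon/r$, we have $\theta\psi''(r_k(y^\tau))\le\psi''(r_k(z^\tau))$. Taylor's formula gives

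$$D_f(x^+,y)-L\theta^\gamma D_h(z,\tilde z)\le-\frac{\sqrt\eta}4\theta^2\xi_s^2+L^{1/3}\theta^\gamma\sum_k\omega_k\int_0^1(1-\tau)\,e_k(\tau)\,\psi''(r_k(z^\tau))\,\xi_k^2\,d\tau,$$

where $e_k(\tau):=\theta^{1-\gamma}a_k(s(y^\tau))-L^{1/3}c_k(s(z^\tau))$. The $k$th summand is $O(\omega_k)$ because $D_\psi\le1$.

Suppose this summand is positive, so that $e_k(\tau)>0$ for some $\tau$. Then $k\ge2$ and $s(y^\tau)<\mu_k'$. By the choice of $K$,

$$\theta^{1-\gamma}a_k\big((1-\theta)s(x)\big)\ge L^{1/3}.$$

The pairs $(s(x),\theta)$ satisfying this inequality form a compact set independent of $\eta$. By the upper bound on $a_k$, this set contains no pair with $\theta=1$ or $s(x)\le\sigma_k$. Hence $(1-\theta)(s(x)-\sigma_k)_+^3\ge\kappa$ for some $\kappa>0$ independent of $\eta$. There are two cases.

- If $s(y)\le\sigma_k$, the $k$th cubic term contributes at least $\kappa\omega_k/\eta$ to $(1-\theta)D_f(x,y)$. This dominates the summand.
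- If $s(y)>\sigma_k$, then $\theta|\xi_s|\ge\sigma_k-\mu_k'>0$. The negative term of order $\sqrt\eta$ dominates all such summands together, since $\omega_k\le\eta^2$.

Thus (10) holds for small $\eta$.

**Step 4: the iterates.** Whenever the largest acceptable steps exist, they satisfy

$$LT_k\ge A_k. \tag{16}$$

For $k=0$ this is (13). For $k=1$, the first part of the proof of Proposition 1 has $\lambda=1$, where (14) and (10) coincide, and it gives $Lt_1\ge1$. For $k\ge2$, use (13) and the fact that $A(1-A'/A)^\gamma$ increases in $A$ and decreases in $A'$.

We prove the following by induction on $k=0,\dots,N$:

(a) the largest acceptable $t_k$ exists and $T_k\approx A_k$, with $t_0\le1+o(1)$;

(b) $1-\eta<s(z_1)<1$, and $s(z_{k+1})=0$ if $k\ge1$;

(c) $r_j(z_{k+1})=\rho$ for all $j>k$.

*Proof of (a).* By the induction hypothesis, $r_k(x_k)=r_k(z_k)=\rho$ and $c_k(s(z_k))=1$. Let $t$ be acceptable, with associated $T,\theta,y$ and next iterate $x^+$. Bound the right-hand side of (9) by $R(z')$, where $z'$ is $z_k$ with its coordinate $r_k$ raised to $1$. Using $F(z_k)\le f(z_k)$ and dividing by $T$, we get

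$$\omega_k(1-\rho)\big(\theta a_k(s(y))-1/T\big)\le(1-\theta)f(x_k)+\theta f(z_k)-f(x^+).$$

The right-hand side is at most $o(\omega_k)$, uniformly in $t$. For $k\le1$ this holds because $f=O(1)$ and $\omega_k\to\infty$. For $k\ge2$ we have $s(z_k)=0$ and, by (16), $s(x_k)=t_0s(z_1)/T_{k-1}\le\sigma_k$. So $f=s+o(\omega_k)$ at $x_k$ and $z_k$, while
$$f(x^+)\ge s(x^+)-o(\omega_k)\ge(1-\theta)s(x_k)-o(\omega_k).$$
In all cases, therefore,

$$\theta a_k(s(y))-1/T\le o(1). \tag{17}$$

For $k\le1$ we have $a_k(s(y))=1$, and (17) gives $T\le A_k+o(1)$. For $k\ge2$ and $T\ge A_k$ we have $s(y)=t_0s(z_1)/T\le\mu_k$. The left-hand side of (17) is then $\approx(1-A_{k-1}/T)^\gamma-1/T$, uniformly in such $T$. This last function is strictly increasing and vanishes at $T=A_k$. So every acceptable $T$ is at most a bound that is $\approx A_k$.

The set of acceptable steps is thus bounded. It is nonempty by the proof of Theorem 4, and closed in $(0,\infty)$ by continuity. It has a largest element, and (16) completes the proof of (a).

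*Proof of (b).* The $s$-derivative of the proximal objective is

$$t_k+\Lambda'(s)-\Lambda'(s(z_k))+o(1).$$

For $k=0$ it is negative when $s\le1-\eta$ and positive when $s\ge1$. Hence $1-\eta<s(z_1)<1$ and $\Lambda'(s(z_1))=L-t_0+o(1)$. For $k=1$ it is at least $T_1-L+o(1)>0$. For $k\ge2$ it is at least $t_k+o(1)>0$. In these last two cases the minimizer has $s=0$.

*Proof of (c).* We have $s(y_0)=2$, $s(y_1)\approx1$, and $s(y_k)\approx1/A_k$ for $k\ge2$. So $a_j(s(y_k))=0$ for $j>k$. The $r_j$-derivative of the proximal objective at $z_{k+1}$ is therefore

$$\omega_j\big[c_j(s(z_{k+1}))\,\psi'(r_j(z_{k+1}))+c_j(s(z_k))\big].$$

Since $s(z_{k+1})\le s(z_k)$, this would be positive if $r_j(z_{k+1})>\rho$, contradicting optimality.

**Step 5: the violation.** Take $x:=(0,\rho,\dots,\rho)$. Then

$$\phi(x_{N+1})-\phi(x)=\frac{t_0s(z_1)}{T_N}+o(1)\approx\frac1{A_N},\qquad LD_h(x,x_0)=L^2+o(1)\approx1.$$

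By (15), the bound (11) with $\beta=\gamma$ fails at $k=N$. $\square$
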